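# Two Sharp Thresholds for Local-to-Global Bayesian Network Structure Learning with an Approximate Subroutine

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based local-to-global algorithms learn a Bayesian network (BN) by running an exact structure learner on subsets of the variables and combining the returned graphs. We determine how inexact this subroutine may be. We assume faithfulness, infinite data and bounded in-degree, and the combining algorithm sees only the returned graphs. The subroutine may return any DAG that represents the marginal distribution with at most $\rho$ times the minimum number of parameters. For $N$ binary variables there are two thresholds. If $\rho\le 4/3$, the Markov equivalence class can be recovered exactly. No larger constant works for all in-degrees, and we find the exact threshold for each in-degree. If $\rho<2$, subsets of constant size yield a graph with $O(N)$ edges that contains the true skeleton. If $\rho\ge2$, no algorithm can guarantee this with subsets of constant size, and if $\rho>2$, none can with subsets of size $o(N)$. For variables with $q$ states, the thresholds are $q^2/(2q-1)$ and $q$.

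## 1. Introduction

Finding a BN with the fewest parameters that represents a distribution is NP-hard even with infinite data (Chickering et al., 2004). Local-to-global algorithms such as SLL+C (Niinimäki & Parviainen, 2012) and GGSL (Gao et al., 2017) therefore apply a subroutine, `BNStructLearn`, to subsets of the variables and assemble its answers. Their analyses assume that every answer is optimal. Gao et al. (2017) close by asking how their approach would behave with an approximate subroutine. We study this question for all algorithms that, like GGSL, access the data only through the graphs the subroutine returns.

Several kinds of imperfect subroutine have been considered. Chickering & Meek (2002) prove that greedy equivalence search (GES) finds an inclusion-optimal model of a marginal distribution, and show that such a model need not have the fewest parameters. Sun et al. (2026) merge the subgraphs of an arbitrary base learner by weighted voting, with error bounds that depend on the probability that a vote is right. Harviainen et al. (2026) allow a bounded number of wrong independence tests, and show that one error can make a BN unidentifiable. To our knowledge, no earlier result determines what a worst-case approximation ratio on subsets implies about the global structure.

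We find three regimes. Suppose every variable has $q$ states and at most $k\ge1$ parents, and define

$$\rho_k=\frac{q^{k+2}-1}{(2q-1)q^k-1}.$$

These numbers are smaller than $q$ and decrease to $q^2/(2q-1)$. For binary variables they are $7/5,\ 15/11,\ 31/23,\dots$, with limit $4/3$. Table 1 summarizes the results.

*Table 1. Worst-case number of false edges of the best algorithm that retains the true edges, for fixed $k,q,\rho$. The width $w$ is the size of the largest subset passed to the subroutine.*

| Ratio | False edges | Width | Theorems |
|---|---|---|---|
| $1\le\rho<\rho_k$ | none, with the equivalence class recovered | $k+2$ suffices | 1 |
| $\rho_k\le\rho<q$ | $\Theta(N)$ | a constant suffices; the lower bound holds for all widths | 2, 3 |
| $\rho\ge q$ | $\Omega(N^{1+1/w})$ | any $2\le w\le N$ | 4(a) |
| $\rho>q$ | $\Omega(N(N/w)^\gamma)$, with $\gamma=\gamma(\rho,q)>0$ | any $2\le w\le N$ | 4(b) |

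Local-to-global learning is usually seen as trading accuracy for speed. With an approximate subroutine it can gain accuracy. One global call cannot guarantee the true structure of a large network for any fixed $\rho>1$, whereas local calls to the same subroutine can for every $\rho<\rho_k$.

**Notation:** Capital letters denote variables and bold letters denote sets. The full set is $\mathbf V$, with $|\mathbf V|=N$. Variable $X$ has $r_X\ge2$ states, and $r(\mathbf S)=\prod_{X\in\mathbf S}r_X$. The parents of $X$ in a DAG $H$ are $\mathbf{Pa}^H_X$. Conditional independence is written $\perp\!\!\!\perp$.

## 2. Technical Preliminaries

A *network* is a DAG $G^0$ on $\mathbf V$ with a discrete distribution $\mathcal P$ that is *faithful* to it: the conditional independencies of $\mathcal P$ are exactly the d-separations of $G^0$. Every DAG has a strictly positive faithful distribution, for any numbers of states (Meek, 1995a). We write $\mathbf{Pa}^0_X$ for the parents in $G^0$. Let $\mathcal B(N,k,q)$ be the class of networks in which each of the $N$ variables has $q$ states and at most $k$ parents.

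Let $\mathbf{An}(\mathbf Z)$ consist of $\mathbf Z$ and its ancestors in $G^0$. The *moral graph* $M(\mathbf Z)$ is obtained by restricting $G^0$ to $\mathbf{An}(\mathbf Z)$, joining parents that share a child, and dropping directions. For disjoint sets, $\mathbf C$ d-separates $\mathbf A$ from $\mathbf B$ if and only if it separates them in $M(\mathbf A\cup\mathbf B\cup\mathbf C)$ (Lauritzen et al., 1990). We use the following standard consequence (cf. Tian et al., 1998).

**Lemma 1. *Removal of Non-Ancestors.*** *If $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ and $\mathbf A\cup\mathbf B\subseteq\mathbf Z\subseteq\mathbf A\cup\mathbf B\cup\mathbf C$, then $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C\cap\mathbf{An}(\mathbf Z)$.*

*Proof.* The moral graph for the second statement is $M(\mathbf Z)$, a subgraph of $M(\mathbf A\cup\mathbf B\cup\mathbf C)$. A path in $M(\mathbf Z)$ that avoids $\mathbf C\cap\mathbf{An}(\mathbf Z)$ avoids all of $\mathbf C$. □

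A DAG $H$ on $\mathbf W\subseteq\mathbf V$ is an *I-map* if the marginal of $\mathcal P$ on $\mathbf W$ factorizes over $H$. Equivalently, in one (and then every) topological order of $H$, each node is independent of its non-parent predecessors given its parents. In particular, if $X$ precedes $Y$ in an I-map and they are non-adjacent, then

$$X\perp\!\!\!\perp Y\mid\mathbf{Pa}^H_Y\qquad\text{and}\qquad X\perp\!\!\!\perp Y\mid\{\text{predecessors of }Y\}\setminus\{X\}.\tag{1}$$

Thus an I-map on $\mathbf W$ joins every pair that no subset of $\mathbf W$ separates. This includes every true edge inside $\mathbf W$.

The number of parameters of $H$ is

$$\dim(H)=\sum_{X\in\mathbf W}(r_X-1)\,r(\mathbf{Pa}^H_X).$$

For a complete DAG the sum telescopes to $r(\mathbf W)-1$, which is the largest possible value. Let $\mathrm{opt}(\mathbf W)$ be the minimum dimension of an I-map on $\mathbf W$. With infinite data, an exact learner with a consistent score attains this minimum.

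A *subroutine* assigns a DAG $H_{\mathbf W}$ to each subset $\mathbf W$. It is *$\rho$-approximate* if every $H_{\mathbf W}$ is an I-map with

$$\dim(H_{\mathbf W})\le\rho\cdot\mathrm{opt}(\mathbf W).$$

Section 3.4 relates this definition to approximating the BIC score.

A subroutine is *inclusion-optimal* if every $H_{\mathbf W}$ is an I-map and no I-map on $\mathbf W$ represents a strictly smaller set of distributions. With infinite data and a locally consistent score, GES is inclusion-optimal on every marginal of a faithful distribution (Chickering & Meek, 2002, Theorem 4 and Proposition 1).

A *local-to-global algorithm of width $w$* knows $\mathbf V$, the numbers of states, $k$ and $\rho$. It calls the subroutine on sets of at most $w$ variables and receives only the DAGs. It may be adaptive and randomized, with no limit on calls or computation. GGSL and SLL+C access the data in this way.

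Lastly, an algorithm is *safe* if, for every network in the class and every $\rho$-approximate subroutine, its output contains all true adjacencies with probability at least $1/2$. A *false edge* is an output adjacency absent from $G^0$. Any algorithm that outputs an I-map on $\mathbf V$ is safe. Safety is also what one needs when the output restricts a later global search, as in MMHC (Tsamardinos et al., 2006).

## 3. Local-to-Global Learning with an Approximate Subroutine

We first find subsets on which false edges are expensive for the subroutine, and then combine the answers on these subsets.

### 3.1. Local Structure Learning

A marginal of $\mathcal P$ need not be faithful to any DAG. The subroutine may also choose a node order in which a false edge cannot be deleted. We must therefore bound the cost of false edges over all orders.

Call $\mathbf S$ a *minimal separator* of $X$ and $Y$ if $X\perp\!\!\!\perp Y\mid\mathbf S$ and no proper subset of $\mathbf S$ has this property.

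**Lemma 2. *Dependence Around a Minimal Separator.*** *Let $\mathbf S$ be a minimal separator of $X$ and $Y$, let $\mathbf W=\mathbf S\cup\{X,Y\}$, and let $\{X,Y\}\subseteq\mathbf Z\subseteq\mathbf W$. Then every pair $\{A,B\}\subseteq\mathbf Z$ other than $\{X,Y\}$ is dependent given $\mathbf Z\setminus\{A,B\}$.*

*Proof.* By Lemma 1 and minimality, $\mathbf S\subseteq\mathbf{An}(\{X,Y\})$. Hence all sets between $\{X,Y\}$ and $\mathbf W$ have the same moral graph $M$. It suffices to connect $A$ and $B$ in $M$ without passing through another node of $\mathbf W$.

Let $A\in\mathbf S$. The set $\mathbf S$ separates $X$ from $Y$ in $M$, and $\mathbf S\setminus\{A\}$ does not. So some path from $X$ to $Y$ meets $\mathbf S$ exactly in $A$. Its two halves handle the pairs $\{A,X\}$ and $\{A,Y\}$.

Now let $A,B\in\mathbf S$. By symmetry, assume $Y$ is not an ancestor of $X$. Then $Y$ has no child in $\mathbf{An}(\{X,Y\})$. Its neighbors in $M$ are therefore its parents, which are pairwise adjacent in $M$. Concatenate the half-path from $A$ to $Y$ with the half-path from $Y$ to $B$. The two nodes next to $Y$ on this walk are equal or adjacent, so $Y$ can be bypassed. The resulting walk avoids $\mathbf W\setminus\{A,B\}$. □

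**Lemma 3. *Cost of One False Edge.*** *Let $\mathbf S$ be a minimal separator of $X$ and $Y$. Let $H$ be an I-map on $\mathbf W=\mathbf S\cup\{X,Y\}$ in which $X$ and $Y$ are adjacent. Then some I-map $H'$ on $\mathbf W$ represents a strictly smaller set of distributions and satisfies*

$$\dim(H')=\dim(H)-(r_X-1)(r_Y-1)\,r(\mathbf S).$$

*Consequently,*

$$\frac{\dim(H)}{\mathrm{opt}(\mathbf W)}\ \ge\ \frac{r_Xr_Y\,r(\mathbf S)-1}{(r_X+r_Y-1)\,r(\mathbf S)-1}.\tag{2}$$

*Proof.* Fix a topological order of $H$, and assume by symmetry that $X$ precedes $Y$. Let $\mathbf U$ be the nodes before $Y$ and $\mathbf L$ the nodes after it. Let $H_0$ be the restriction of $H$ to $\mathbf U$.

Every node $A\in\{Y\}\cup\mathbf L$ has all its predecessors as parents. To see this, apply Lemma 2 to the set consisting of $A$ and its predecessors, which contains $X$ and $Y$. By the second statement in (1), the only edge into $A$ that could be missing is $X\to Y$, and that edge is present.

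It follows that a distribution on $\mathbf W$ factorizes over $H$ exactly when its marginal on $\mathbf U$ factorizes over $H_0$. By telescoping,

$$\dim(H)=\dim(H_0)+r(\mathbf W)-r(\mathbf U).$$

Build $H'$ from $H_0$ by appending the nodes of $\mathbf L$, each with all earlier nodes as parents, and then appending $Y$ with parent set $\mathbf S$. A distribution factorizes over $H'$ exactly when it factorizes over $H$ and satisfies $X\perp\!\!\!\perp Y\mid\mathbf S$. Hence $H'$ is an I-map. The inclusion is strict, because $H$ represents distributions in which $X$ and $Y$ are dependent and all other variables are isolated. Moreover,

$$\dim(H')=\dim(H_0)+r_X\,r(\mathbf S)-r(\mathbf U)+(r_Y-1)\,r(\mathbf S).$$

Subtracting gives the stated difference, which we call $\Delta$.

Finally, $\mathrm{opt}(\mathbf W)\le\dim(H)-\Delta$. The function $x/(x-\Delta)$ decreases for $x>\Delta$, and $\dim(H)\le r(\mathbf W)-1$. This gives (2). □

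The next lemma shows that joining a node to all other nodes of a suitable subset multiplies the cost of that subset by the node's number of states, however the edges are oriented.

**Lemma 4. *Cost of a Full Neighborhood.*** *Let $\mathbf U\subseteq\mathbf V\setminus\{Y\}$ contain no descendant of $Y$ in $G^0$. Let $H$ be an I-map on $\mathbf U\cup\{Y\}$ in which $Y$ is adjacent to every node of $\mathbf U$. Then*

$$\dim(H)\ge r_Y\cdot\mathrm{opt}(\mathbf U)+r_Y-1.$$

*Proof.* Let $\mathbf A$ and $\mathbf C$ be the parents and children of $Y$ in $H$. A topological order of $H$ lists $\mathbf A$, then $Y$, then $\mathbf C$. Let $H^-$ be $H$ with $Y$ deleted.

We first show that $H^-$ is an I-map on $\mathbf U$. Nodes of $\mathbf A$ keep their parents and predecessors. A node $C\in\mathbf C$ is independent of its non-parent predecessors given $\mathbf{Pa}^H_C$. Apply Lemma 1 with $\mathbf Z$ consisting of $C$ and all its predecessors except $Y$. Since $Y\notin\mathbf{An}(\mathbf U)$, the independence also holds given $\mathbf{Pa}^H_C\setminus\{Y\}$, as required.

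Let $a$ and $c$ be the contributions of $\mathbf A$ and $\mathbf C$ to $\dim(H^-)$. Since $r(\mathbf A)\ge a+1$,

$$\dim(H)=a+(r_Y-1)\,r(\mathbf A)+r_Yc\ \ge\ r_Y(a+c)+r_Y-1.$$

The claim follows from $a+c=\dim(H^-)\ge\mathrm{opt}(\mathbf U)$. □

### 3.2. Local-to-Global Learning

Algorithm 1 applies an AND-rule across subsets: a pair remains adjacent only if every answer containing the pair joins it. The use of separating sets and the orientation step are those of the PC algorithm (Spirtes et al., 2000).

**Algorithm 1** `SubsetAND`

```
Input: variable set V, width w, subroutine BNStructLearn
{step 1: adjacencies}
F ← complete undirected graph on V
for all W ⊆ V with 2 ≤ |W| ≤ w do
    H ← BNStructLearn(W); fix a topological order of H
    for all X before Y that are non-adjacent in H do
        remove X – Y from F;  Sep(X,Y) ← parents of Y in H
{step 2: orientations, used only in Theorem 1}
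for all X – Z – Y in F with X, Y non-adjacent do
    if Z ∉ Sep(X,Y) then orient X → Z ← Y
apply the Meek rules
Return: F
```

By (1), if all answers are I-maps, then Step 1 never removes a true edge and every recorded set is a true separator.

**Theorem 1. *Exact Recovery.*** *Let $\mathcal P$ be faithful to a DAG $G^0$ of in-degree at most $k$. Algorithm 1 with $w=k+2$ returns the Markov equivalence class of $G^0$ in each of the following cases.*

*(a) Every variable has $q$ states, and the subroutine is $\rho$-approximate with $\rho<\rho_k$.*

*(b) Every variable has at least $q$ states, and the subroutine is $\rho$-approximate with $\rho\le q^2/(2q-1)$. In particular, $\rho\le4/3$ suffices for any discrete variables.*

*(c) The subroutine is inclusion-optimal, as GES is with infinite data.*

*Proof.* Let $X$ and $Y$ be non-adjacent in $G^0$. The true parents of whichever comes later in a topological order separate them. So they have a minimal separator $\mathbf S$ with $|\mathbf S|\le k$, and the algorithm calls the subroutine on $\mathbf S\cup\{X,Y\}$. Suppose the answer joins $X$ and $Y$. In case (c), this contradicts Lemma 3.

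For $\alpha>\beta>1$, the function $(\alpha R-1)/(\beta R-1)$ decreases in $R\ge1$ and always exceeds $\alpha/\beta$. In case (a), the right side of (2) is therefore at least $\rho_k$. In case (b), it exceeds $r_Xr_Y/(r_X+r_Y-1)$, which increases in both arguments and so is at least $q^2/(2q-1)$. Both cases contradict the bound on $\rho$.

Step 1 thus returns the true skeleton. In an unshielded triple, the middle node belongs to no separator of the endpoints if it is a collider, and to every separator otherwise. So Step 2 finds exactly the V-structures, and the Meek rules complete the equivalence class (Meek, 1995b). □

**Theorem 2. *Linearly Many Edges.*** *Let the network belong to $\mathcal B(N,k,q)$, and let the subroutine be $\rho$-approximate with $1\le\rho<q$. Put*

$$m=\left\lfloor\frac{\rho q^k-1}{q-\rho}\right\rfloor.$$

*Step 1 of Algorithm 1 with $w=m+2$ returns a graph that contains the true skeleton and has at most $mN$ edges.*

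*Proof.* Fix a topological order of $G^0$. We show that every node $Y$ has at most $m$ earlier neighbors in $F$.

Suppose $Y$ has more. All true parents of $Y$ are among them, and $m\ge(q^k-1)/(q-1)\ge k$. So we can choose a set $\mathbf U\supseteq\mathbf{Pa}^0_Y$ of exactly $m+1$ earlier neighbors. The algorithm called the subroutine on $\mathbf W=\mathbf U\cup\{Y\}$. Since all these edges survived, $Y$ is adjacent to all of $\mathbf U$ in $H_{\mathbf W}$.

Appending $Y$ with parents $\mathbf{Pa}^0_Y$ to an optimal I-map on $\mathbf U$ gives an I-map on $\mathbf W$. Together with Lemma 4, this yields

$$q\cdot\mathrm{opt}(\mathbf U)+q-1\ \le\ \dim(H_{\mathbf W})\ \le\ \rho\left(\mathrm{opt}(\mathbf U)+(q-1)q^k\right).$$

Hence $(q-\rho)\,\mathrm{opt}(\mathbf U)\le(q-1)(\rho q^k-1)$. Every node contributes at least $q-1$ parameters, so $|\mathbf U|\le(\rho q^k-1)/(q-\rho)$. This contradicts $|\mathbf U|=m+1$. □

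### 3.3. Case Study

Consider the binary network with edges $A\to B$, $A\to C$, $B\to D$ and $C\to D$. It has 9 parameters. A $4/3$-approximate subroutine called on all four variables may add the false edge $B\to C$, since $11/9<4/3$. On the subset $\{A,B,C\}$, however, an I-map joining $B$ and $C$ has 7 parameters against an optimum of 5, so that call removes the edge. By Lemma 3, an I-map on all four variables that joins $A$ and $D$ has at least $9+4=13$ parameters. Since $13/9>4/3$, that edge is removed too.

Small subsets are essential here. On $u$ binary variables, the DAG whose only edge is $X\to Y$ has $u+1$ parameters. It is a $(1+1/u)$-approximate answer both when it is the true DAG and when the true DAG is empty. For any $\rho>1$, calls on at least $1/(\rho-1)$ variables therefore need not distinguish these two networks.

### 3.4. Complexity and Performance Discussion

Algorithm 1 makes $O(N^w)$ calls, which is polynomial for fixed $k$, $q$ and $\rho<q$. We have not tried to minimize this number.

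Our notion of approximation is the large-sample form of approximating BIC relative to the saturated model. Given $n$ samples, let $\ell_H$ be the maximized log-likelihood of $H$ on $\mathbf W$, and let $\ell_{\rm sat}$ be that of a complete DAG. Maximizing BIC is the same as minimizing

$$L(H)=2(\ell_{\rm sat}-\ell_H)+\dim(H)\ln n.$$

Fix a strictly positive $\mathcal P$. The first term is bounded in probability when $H$ is an I-map, and grows linearly in $n$ otherwise. So $L(H)/\ln n$ tends in probability to $\dim(H)$ or to infinity, respectively.

There are finitely many DAGs. Hence, with probability tending to one, every DAG within a factor $\rho$ of $\min L$ is a $\rho$-approximate answer. Conversely, for any fixed $\rho'>\rho$, every $\rho$-approximate answer is within a factor $\rho'$ of $\min L$ with probability tending to one. The two definitions thus give the same thresholds, apart from the behavior at the threshold values themselves.

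## 4. Lower Bounds

We now show that no local-to-global algorithm can extend the range of $\rho$ in Theorem 1(a) or Theorem 2. In each construction, one collection of answers is valid for many networks at once, so the algorithm's output has the same distribution on all of them.

### 4.1. Exact Recovery

The construction uses cliques with one missing edge. These are familiar hard cases for independence tests (Harviainen et al., 2026; Liu & Chen, 2026). Here they attain equality in (2).

**Theorem 3. *Optimality of the First Threshold.*** *Let $k\ge1$, $\rho\ge\rho_k$ and $b=\lfloor N/(k+2)\rfloor\ge1$. For every local-to-global algorithm, of any width, each of the following holds for some network in $\mathcal B(N,k,q)$ and some $\rho$-approximate subroutine.*

*(a) The algorithm finds the true skeleton with probability at most $3^{-b}$.*

*(b) If the algorithm is safe, its expected number of false edges is at least $b/2$.*

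*(c) If the algorithm always outputs an I-map and $k+2$ divides $N$, its output has at least $\rho_k\dim(G^0)$ parameters.*

*Proof.* Form disjoint groups $\mathbf B_1,\dots,\mathbf B_b$ of $k+2$ variables each, and leave the remaining variables isolated. Choose a pair $\mathbf E_i\subset\mathbf B_i$ in each group. Put a complete DAG on the other $k$ nodes of the group, and make each of them a parent of both nodes of $\mathbf E_i$. Every choice of pairs gives a DAG of in-degree $k$, for which we take a faithful distribution.

Fix an order of $\mathbf V$. On a set $\mathbf W$, the subroutine returns the complete DAG in this order on each $\mathbf W\cap\mathbf B_i$, and no other edges. This answer is an I-map and does not depend on the pairs $\mathbf E_i$.

To check its ratio, let $H$ be any I-map on $\mathbf W$. We compare the contributions of each group to the two dimensions.

- If $\mathbf B_i\not\subseteq\mathbf W$, no pair in $\mathbf W\cap\mathbf B_i$ has a separator inside $\mathbf W$, because a separator of $\mathbf E_i$ must contain all $k$ common parents. So $H$ is complete on $\mathbf W\cap\mathbf B_i$, and these nodes cost at least as much in $H$ as in the answer.
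- If $\mathbf B_i\subseteq\mathbf W$, the answer spends $q^{k+2}-1$ on the group. At most one edge within the group is missing from $H$. Its absence saves at most $(q-1)(q^{k+1}-q^k)$, so $H$ spends at least $(2q-1)q^k-1$.

An isolated variable costs $q-1$ in the answer and at least that much in $H$. Hence the subroutine is $\rho_k$-approximate for every choice of pairs.

There are $\binom{k+2}{2}^b\ge3^b$ choices, all with different skeletons. This proves (a). Every pair within a group is a true edge under some choice, so a safe algorithm outputs it with probability at least $1/2$. Applying this to $\mathbf E_1,\dots,\mathbf E_b$ proves (b). In (c), every group is complete in the output with probability one, so the output has at least $b(q^{k+2}-1)=\rho_k\dim(G^0)$ parameters. □

By Theorem 1(a) and Theorem 3(c), the best ratio attainable for the global network jumps from 1 to $\rho_k$ at the threshold. At $\rho=\rho_k$, unlimited local calls guarantee no better ratio than one global call.

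For $k\ge2$, part (a) holds even for subroutines whose answers have no deletable edge, such as those that return the best DAG for some node order. Restrict each $\mathbf E_i$ to avoid the last node of its group, which leaves $\binom{k+1}{2}\ge3$ choices. That node belongs to every separator of $\mathbf E_i$ but is never a parent in an answer. By (1), deleting any edge of an answer then destroys the I-map property.

### 4.2. Linearly Many Edges

From $\rho=q$ onward, the subroutine can conceal any one edge of a graph that is sparse on small subsets but has many edges overall. We obtain such graphs by the deletion method of Erdős (1959).

**Lemma 5. *Locally Sparse Graphs.*** *Let $2\le w\le N$.*

*(a) Some graph on $N$ nodes has at least $N^{1+1/w}/12$ edges and no cycle of length at most $w$.*

*(b) For each integer $g\ge3$, some graph on $N$ nodes has at least $N(N/w)^{1/(g+1)}/160$ edges, no cycle of length at most $g$, and fewer than $(1+1/g)u$ edges inside every set of $u$ nodes with $1\le u\le w$.*

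*Proof.* Include each edge independently with probability $d/N$. The expected number of edges is $d(N-1)/2\ge dN/4$. The expected number of cycles of length $j$ is at most $d^j/(2j)$.

For (a), take $d=N^{1/w}/2$. The expected number of cycles of length at most $w$ is at most $N\sum_{j\ge3}2^{-j}/6=N/24$. Deleting one edge from each leaves at least $N^{1+1/w}/8-N/24\ge N^{1+1/w}/12$ edges in expectation.

For (b), take $d=(N/w)^{1/(g+1)}/20$. For $j\le g$ we have $d^{j-1}\le N/20^{j-1}$, so the expected number of cycles of length at most $g$ is below $dN/2000$.

Call a set of $u\le w$ nodes together with $t=\lceil(1+1/g)u\rceil$ edges inside it a *dense configuration*. This requires $u\ge4$. Since $t\ge u$ and $2ud/N\le1$, the expected number of dense configurations on $u$ nodes is at most

$$\left(\frac{eN}{u}\right)^{u}\left(\frac{eu^2d}{2tN}\right)^{t}\le\left(\frac{eN}{u}\right)^{u}\left(\frac{2ud}{N}\right)^{(1+1/g)u}=\left[e\,(2d)^{1+1/g}\left(\frac uN\right)^{1/g}\right]^u\le\left(\frac e{10}\right)^u.$$

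The sum over $u\ge4$ is below $1/100\le dN/10$. Delete one edge from each short cycle and each dense configuration. In expectation, at least $dN(1/4-1/2000-1/10)\ge dN/8$ edges remain. □

**Lemma 6. *Inexpensive Orientations.*** *Let $J$ be a subgraph on $u\le w$ nodes of the graph in Lemma 5(b). Then $J$ has an acyclic orientation in which every in-degree is at most two, and at most $2u/g$ nodes have in-degree two.*

*Proof.* Let $c(J)$ be the number of edges, minus the number of nodes, plus the number of components. We show by induction on the number of nodes that $c(J)$ nodes of in-degree two suffice. In each step we remove a node, orient the rest, and restore the node as a sink.

If some node has degree at most one, remove it. This leaves $c(J)$ unchanged.

Otherwise, take an end block of a component, that is, a block containing at most one cut vertex. It is not a single edge, so it is 2-connected and has $s\ge3$ nodes. If all its non-cut vertices had degree at least three, it would have at least $(3s-1)/2\ge4s/3\ge(1+1/g)s$ edges, contrary to Lemma 5(b). So some non-cut vertex has degree two. Removing it lowers $c(J)$ by one, which completes the induction.

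A tree component contributes zero to $c(J)$. Any other component has $s>g$ nodes and contributes less than $s/g+1\le2s/g$. Hence $c(J)\le2u/g$. □

**Theorem 4. *Optimality of the Second Threshold.*** *Let $k\ge1$ and $2\le w\le N$. Consider a local-to-global algorithm of width $w$ that is safe on $\mathcal B(N,k,q)$. For some $\rho$-approximate subroutine, its expected number $f$ of false edges on the empty network satisfies the following bounds.*

*(a) If $\rho\ge q-(q-1)/w$, and in particular if $\rho\ge q$, then*

$$f\ge N^{1+1/w}/24.$$

*(b) If $\rho>q$ and $g=\max\{3,\lceil2q(q-1)/(\rho-q)\rceil\}$, then*

$$f\ge N(N/w)^{1/(g+1)}/320.$$

*In both cases, if the output is a DAG, its expected number of parameters is at least $q^{f/N}\dim(G^0)$.*

*Proof.* Let $K$ be the graph from the corresponding part of Lemma 5. Consider the empty network and, for each edge of $K$, a network having only that edge.

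On a set $\mathbf W$ of $u\le w$ variables, the subroutine returns a fixed acyclic orientation of the induced graph $K[\mathbf W]$, chosen below. On larger sets, which the algorithm never queries, it answers optimally. Any acyclic orientation of $K[\mathbf W]$ is an I-map for all our networks, since it joins the only dependent pair whenever that pair lies in $\mathbf W$. Also, $\mathrm{opt}(\mathbf W)\ge(q-1)u$ for all of them.

In case (a), $K[\mathbf W]$ is a forest. Orient each tree away from a root. The dimension is at most

$$(q-1)\bigl(1+q(u-1)\bigr)=(q-1)u\left(q-\frac{q-1}{u}\right)\le\rho\,(q-1)u.$$

In case (b), use the orientation from Lemma 6. The dimension is at most

$$(q-1)\left(qu+(q^2-q)\frac{2u}{g}\right)\le\rho\,(q-1)u.$$

So the same answers are $\rho$-approximate for all our networks. By safety, each edge of $K$ appears in the output with probability at least $1/2$. On the empty network all these edges are false, and Lemma 5 gives the bounds on $f$.

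Finally, a DAG with $t$ edges has at least $(q-1)Nq^{t/N}$ parameters, by convexity. Jensen's inequality and $\dim(G^0)=(q-1)N$ give the last claim. □

For example, take binary variables, $\rho=2.01$ and width $N^{0.99}$. Any algorithm guaranteed to output an I-map then uses $2^{N^{\Omega(1)}}$ times the necessary number of parameters in the worst case, even if the true network is known to have at most one edge.

Part (a) also shows how the required width grows near the second threshold. For $\rho<q$, width at most $(q-1)/(q-\rho)$ forces superlinearly many false edges, while Theorem 2 needs width at most $q^{k+1}/(q-\rho)+2$. For fixed $k$ and $q$, the least constant width that gives $O(N)$ false edges is therefore $\Theta(1/(q-\rho))$ as $\rho$ increases to $q$.

## 5. Discussion and Conclusion

Under faithfulness, infinite data and bounded in-degree, local-to-global learning does not need an exact subroutine. GES suffices for exact recovery, and so does any $4/3$-approximation. For $q$-state variables of in-degree at most $k$, an algorithm that sees only the returned graphs can guarantee exact recovery if and only if $\rho<\rho_k$. With subsets of constant size, it can guarantee a supergraph of the skeleton with $O(N)$ edges if and only if $\rho<q$. The positive results concern Algorithm 1 and do not rely on the correctness of GGSL. The lower bounds cover GGSL and any modification of it that keeps this access to the data.

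Three questions remain open. First, we have no matching upper bound for the exponents in Theorem 4. Second, the answers in that theorem contain deletable edges, so the second threshold may be higher for subroutines that prune them. Third, for $\rho_k\le\rho<q$ we recover a sparse supergraph of the skeleton, but we do not know whether constant width also yields an I-map with $O(N)$ parameters.
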